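# The Spectral Cost of Spatio-Temporal Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Video networks often replace a 3D convolution by spatial and temporal factors, and their guarantees are then stated through the spectral norms of the factors. We determine how much this replacement must lose. We consider networks on the infinite video grid built from spatial and temporal layers, with any width, any Lipschitz nonlinearities and any skip connections. Their kernel radii sum to at most $L$ along every path. The target is a linear $3\times3\times3$ convolution of norm one. The loss is the larger of the relative error and the excess of the layerwise Lipschitz bound over one. The optimal worst-case loss is $\Theta(L^{-4})$ for targets with one input channel and $\Theta(L^{-2})$ for targets with two or more. One explicit three-channel target attains the latter rate for every $L$, so no such network with layerwise bound one computes it. These rates follow from a two-sided characterization that holds for every finite 3D convolution.

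## 1. Introduction

Full 3D convolutions (C3D) are expensive. The fast spatio-temporal residual network (FSTRN) of Li et al. [1] therefore uses fast residual blocks (FRBs)
$$x\mapsto x+T(S(\sigma(x))),$$
where $S$ is a spatial convolution, $T$ is a temporal convolution and $\sigma$ is an activation. The analysis in [1], like the bound [2] on which it builds, measures a block through the product $\|T\|\|S\|$.

This product can exceed the norm of the filter it represents. Splitting a $3\times3\times3$ filter into its three temporal slices gives a factorization that loses a factor of at most $\sqrt3$, or $3^{D/2}$ over $D$ layers. One may hope to remove the loss by using more channels, more blocks, better activations or residual connections.

We show that the loss cannot always be removed, and we find the optimal rate at which it decreases. The rate depends on the number of input channels. A filter that reads only luminance, as the first layer of FSTRN does, is easier to factorize in the worst case than a filter that reads colour.

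Our contributions are as follows.

- For every finite 3D convolution, we characterize the best layerwise Lipschitz bound of a factorized network by a positivity certificate, up to a constant factor in the total kernel radius $L$. Nonlinearities and skip connections gain at most this factor.
- For $3\times3\times3$ targets and unrestricted width, we prove the sharp worst-case rates $L^{-4}$ for one input channel and $L^{-2}$ for two or more.
- We give a fixed three-channel filter of norm one for which factorized networks with layerwise bound one need $L=\Theta(\varepsilon^{-1/2})$ to reach relative error $\varepsilon$.

These results concern the norms that enter generalization and robustness bounds. They are not lower bounds on test error.

## 2. Related work

### 2.1. Factorized and norm-constrained convolutions

Space-time factorization was developed for video recognition [3, 4] and applied to super-resolution in [1]. For fully connected networks, the expressive power available under norm constraints depends strongly on the activation [5, 6]. Our obstruction holds for every Lipschitz activation.

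The closest results for convolutions concern orthogonal layers. Li et al. [7] show that their construction of 2D orthogonal convolutions from 1D factors is incomplete. Su et al. [8] study separable constructions through paraunitary filters. These works treat linear orthogonal factors, whereas we allow expansion of channels, nonlinear factors and approximation.

### 2.2. Sums of squares on the torus

A nonnegative trigonometric polynomial of fixed degree becomes a sum of squares (SOS) of degree $R$ after adding $O(R^{-2})$. Bach and Rudi [9] prove this by the kernel method of Fang and Fawzi [10], and Bach [11] extends it to matrices. Zhao and Gan [12] obtain the sharp scalar rate $R^{-4}$ on the torus; see also [13]. We use these methods and claim no novelty for the SOS upper bounds or the sharp scalar SOS rate.

SOS lower bounds alone do not settle our question, because a spatial layer can be a contraction without having a low-degree SOS certificate. We need a larger cone. Our obstructions for it start from the forms of Choi and Lam [14, 15], and follow the known idea of placing a non-SOS form at a zero [12, 16].

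Two further ideas come from elsewhere. Locally stationary covariances need not extend to the whole lattice [17]. Our exact construction adapts oblivious amplitude amplification [18].

## 3. Factorized spatio-temporal networks

### 3.1. Network structure

A video is a map $x:\mathbb Z^3\to\mathbb R^n$. Positions are $p=(t,u)\in\mathbb Z\times\mathbb Z^2$, and frequencies are $\theta=(\tau,\omega)\in\mathbb T\times\mathbb T^2$. Put $B_R=\{-R,\dots,R\}^3$. A convolution of radius $k$ has real matrix coefficients $W_q$, with action and symbol
$$(Wx)(p)=\sum_{q\in B_k}W_q\,x(p+q),\qquad W(\theta)=\sum_{q\in B_k}W_qe^{iq\cdot\theta}.$$
Its spectral norm on $\ell^2$ is $\|W\|=\max_\theta\|W(\theta)\|$. The degree of a trigonometric polynomial is its largest degree in any one variable. The letter $C$ denotes absolute constants.

A **spatial layer** and a **temporal layer** of radius $r$ have the respective forms
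$$G(x)(t,u)=g\big((x(t,u+u'))_{|u'|_\infty\le r}\big),\qquad G(x)(t,u)=g\big((x(t+t',u))_{|t'|\le r}\big),$$
where $g$ is any Lipschitz map. The *cost* $\beta(G)$ is the least constant such that $\|G(x)-G(x')\|_2\le\beta(G)\|x-x'\|_2$ whenever $x-x'$ is finitely supported. For a convolution, the cost is the spectral norm. Biases and activations are layers of radius zero.

A **factorized network** is built from such layers by composition and addition. Its *reach* and cost are defined recursively:

| Construction | Reach | Cost |
|---|---|---|
| Layer | its radius | its cost |
| Composition | sum of the reaches | product of the costs |
| Addition | maximum of the reaches | sum of the costs |

Thus $\beta(F)$ is the usual layerwise Lipschitz bound. Widths are unrestricted. A stack of $D$ FRBs with $1\times3\times3$ and $3\times1\times1$ kernels has reach $2D$ and cost $\prod_d(1+\rho_d\|T_d\|\|S_d\|)$, where $\rho_d$ is the Lipschitz constant of the activation.

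A *linear chain* is a composition of spatial and temporal convolutions.

### 3.2. Factorization defect

Define
$$\operatorname{err}(F,W)=\sup_x\frac{\|F(x)-Wx\|_2}{\|x\|_2},$$
where $x$ ranges over nonzero finitely supported videos. For $\|W\|=1$, the *defect* at reach $L$ is
$$\Delta_L(W)=\inf_F\ \max\{\beta(F)-1,\ \operatorname{err}(F,W)\},\tag{3.1}$$
where $F$ ranges over factorized networks of reach at most $L$.

### 3.3. Temporal certificates

Let $v(\tau)$ be the block column $(e^{it\tau}I_n)_{|t|\le R}$. Let $\mathcal K_R$ be the cone of functions
$$v(\tau)^*P(\omega)\,v(\tau),\tag{3.2}$$
where $P$ is a matrix trigonometric polynomial of degree at most $2R$ with $P(\omega)\succeq0$ for all $\omega$. The cone contains $G^*G$ for every matrix trigonometric polynomial $G$ of degree at most $R$. However, $P$ is not required to be an SOS. Put
$$\gamma_R(W)=\inf\{\gamma>0:\ \gamma^2I-W^*W\in\mathcal K_R\}.$$

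## 4. Theoretical analysis

We first show that networks and certificates are equivalent. We then obtain the optimal rates. All proofs are in the appendix.

**Theorem 1 (Characterization).** *Let $W$ be a convolution of radius $k\ge1$, and let $L,R\ge k$ be integers.*

*(i) Every factorized network $F$ of reach at most $L$ satisfies*
$$\beta(F)+3\operatorname{err}(F,W)\ \ge\ \gamma_{2L}(W).$$

*(ii) If $\gamma>0$ and $\gamma^2I-W^*W\in\mathcal K_R$, then a linear chain of reach at most $CR$ and cost at most $\gamma$ computes $W$ exactly.*

*In particular, if $\|W\|=1$, then*
$$\Delta_L(W)\ge\tfrac14\big(\gamma_{2L}(W)-1\big),\qquad \Delta_{CR}(W)\le\gamma_R(W)-1.\tag{4.1}$$

Consequently, an approximate nonlinear network can be replaced by an exact linear chain. The reach grows by an absolute factor, and the cost can be kept below any number exceeding $\beta(F)+3\operatorname{err}(F,W)$.

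**Theorem 2 (Optimal rates).** *Let $\Delta_L^{(n)}$ be the supremum of $\Delta_L(W)$ over all $3\times3\times3$ convolutions of norm one with $n$ input channels and any number of output channels. For $L\ge2$,*
$$\Delta_L^{(1)}=\Theta(L^{-4}),\qquad \Delta_L^{(n)}=\Theta(L^{-2})\quad(n\ge2),$$
*with absolute constants. The upper bounds are attained with zero error by linear chains of at most $L$ convolutions, each of size $1\times3\times3$ or $3\times1\times1$.*

For $n=1,2$, our hard targets depend on $L$. With three channels, a single target suffices.

**Theorem 3 (A fixed hard convolution).** *The $3\times3\times3$ convolution $W_\star$ in (5.2) has three input channels, three output channels and norm one. It satisfies $\Delta_L(W_\star)=\Theta(L^{-2})$ for $L\ge2$.*

*Hence no factorized network of cost at most one computes $W_\star$. The least reach at which such a network attains error $\varepsilon$ is $\Theta(\varepsilon^{-1/2})$ as $\varepsilon\to0$.*

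## 5. Examples

### 5.1. Three channels

The Choi matrix [14, 15] is
$$Q(\tau,x,y)=\begin{pmatrix}\tau^2+x^2&-\tau x&-\tau y\\-\tau x&x^2+y^2&-xy\\-\tau y&-xy&y^2+\tau^2\end{pmatrix}.\tag{5.1}$$

We recall why $Q\succeq0$. With $z=(\tau,x,y)$ and cyclic indices, $Q=\operatorname{diag}(2z_i^2+z_{i+1}^2)-zz^\top$. For nonzero coordinates, put $r_i=z_{i+1}^2/z_i^2$. Then $Q\succeq0$ is equivalent to $\sum_i(2+r_i)^{-1}\le1$. Since $r_1r_2r_3=1$, this reduces to $r_1r_2+r_2r_3+r_3r_1\ge3$, which is the AM–GM inequality. The remaining cases follow by continuity.

Let $s_i=\sin\theta_i$ and $d_i=2-2\cos\theta_i$. Define
$$W_\star(\theta)=I-\frac1{10}\begin{pmatrix}d_1+d_2&-s_1s_2&-s_1s_3\\-s_1s_2&d_2+d_3&-s_2s_3\\-s_1s_3&-s_2s_3&d_3+d_1\end{pmatrix}.\tag{5.2}$$
This is an identity connection plus a finite-difference filter of radius one.

Since $d_i\ge s_i^2$, the matrix in (5.2) dominates $Q(s_1,s_2,s_3)$. Its absolute row sums are at most $10$. Therefore $0\preceq W_\star\preceq I$. As $W_\star(0)=I$, we have $\|W_\star\|=1$.

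### 5.2. One and two channels

For $0<\lambda\le1$, consider the Choi–Lam quartic
$$q^{(1)}_\lambda=\tau^4+x^2y^2+\lambda^2x^2+\lambda^2y^2-4\lambda\tau xy\tag{5.3}$$
and the Hermitian matrix
$$q^{(2)}_\lambda=\begin{pmatrix}\tau^2+y^2+\lambda^2&\zeta\\ \bar\zeta&x^2+y^2+\lambda^2\end{pmatrix},\qquad \zeta=\tau y-\lambda x+\tfrac{i}{\sqrt2}(\tau x-\lambda y).\tag{5.4}$$
The first is nonnegative by AM–GM. The second is positive semidefinite because its diagonal is positive and
$$\det q^{(2)}_\lambda=(xy+\lambda\tau)^2+\tfrac12(\tau x+\lambda y)^2+y^4+\lambda^2y^2+\lambda^4.$$

Obtain $f^{(n)}_\lambda(\theta)$ from $q^{(n)}_\lambda$ by substituting $(\sin\theta_1,\cos\theta_2,\sin\theta_3)$ for $(\tau,x,y)$. The one exception is the term $\tau^4$ in (5.3), which we replace by $(2-2\cos\theta_1)^2\ge\sin^4\theta_1$. Each $f=f^{(n)}_\lambda$ is positive semidefinite and has degree at most two. It satisfies $f(-\theta)=\overline{f(\theta)}$, so its Fourier coefficients $f_q$ are real.

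Let $e(\theta)=(e^{iq\cdot\theta}I_n)_{q\in B_1}$. Let $\Gamma_{qq'}$ be $f_{q'-q}$ divided by the number of pairs in $B_1\times B_1$ with that difference. Then $\Gamma$ is real symmetric, is bounded uniformly in $\lambda$, and satisfies $e^*\Gamma e=f$. For a small absolute $\eta>0$, the matrix $I/27-\eta\Gamma$ is positive definite, and we set
$$W^{(n)}_\lambda=(I/27-\eta\Gamma)^{1/2}e,\qquad\text{so that}\qquad I-W^{(n)*}_\lambda W^{(n)}_\lambda=\eta f^{(n)}_\lambda.\tag{5.5}$$
This is a nonzero $3\times3\times3$ convolution from $n$ to $27n$ channels, with norm at most one. It is hard at reach $L$ when $\lambda$ is a small multiple of $1/L$.

### 5.3. Comparisons with earlier bounds

Consider a network with $D$ C3D layers of size $3\times3\times3$. Replacing each by a chain from Theorem 2 preserves the computed function. It multiplies the product of spectral norms by at most $(1+CL^{-2})^D$, in place of the bound $3^{D/2}$ from direct splitting. Theorem 3 shows that the rate per layer is optimal, even for nonlinear replacements.

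Since $\mathcal K_R$ contains the SOS cone, our examples also show that the matrix SOS rate $R^{-2}$ of [11] is optimal. The scalar improvement of [12] does not extend to matrices.

## 6. Conclusion

For linear 3D targets, the spectral cost of space-time factorization is governed by the cone $\mathcal K_R$. For $3\times3\times3$ filters, the worst-case defect is of order $L^{-4}$ with one input channel and $L^{-2}$ with more. Our constructions use widths that grow polynomially in $L$, and our lower-bound constants come from compactness. The optimal widths and explicit constants remain open.

## References

[1] S. Li, F. He, B. Du, L. Zhang, Y. Xu, D. Tao. Fast spatio-temporal residual network for video super-resolution. CVPR, 2019.

[2] P. Bartlett, D. Foster, M. Telgarsky. Spectrally-normalized margin bounds for neural networks. NeurIPS, 2017.

[3] D. Tran et al. A closer look at spatiotemporal convolutions for action recognition. CVPR, 2018.

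[4] S. Xie et al. Rethinking spatiotemporal feature learning. ECCV, 2018.

[5] C. Anil, J. Lucas, R. Grosse. Sorting out Lipschitz function approximation. ICML, 2019.

[6] Depth bounds for 1-Lipschitz neural networks. arXiv:2612.49038.

[7] Q. Li et al. Preventing gradient attenuation in Lipschitz constrained convolutional networks. NeurIPS, 2019.

[8] J. Su, W. Byeon, F. Huang. Scaling-up diverse orthogonal convolutional networks by a paraunitary framework. ICML, 2022.

[9] F. Bach, A. Rudi. Exponential convergence of sum-of-squares hierarchies for trigonometric polynomials. arXiv:2211.04889.

[10] K. Fang, H. Fawzi. The sum-of-squares hierarchy on the sphere and applications in quantum information theory. Math. Program., 2021.

[11] F. Bach. Sum-of-squares relaxations for polynomial min-max problems over simple sets. arXiv:2306.14607.

[12] Y. Zhao, T. Gan. Sharp degree bounds for Putinar certificates in terms of the positivity margin via analytic sums of squares. arXiv:2610.26976.

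[13] A. Taveira Blomenhofer et al. Optimal degree bounds for sum-of-squares representations. arXiv:2610.24638.

[14] M.-D. Choi. Positive semidefinite biquadratic forms. Linear Algebra Appl., 1975.

[15] M.-D. Choi, T.-Y. Lam. Extremal positive semidefinite forms. Math. Ann., 1977.

[16] J.-M. Bony, F. Broglia, F. Colombini, L. Pernazza. Nonnegative functions as squares or sums of squares. J. Funct. Anal., 2006.

[17] W. Rudin. The extension problem for positive-definite functions. Illinois J. Math., 1963.

[18] D. Berry, A. Childs, R. Cleve, R. Kothari, R. Somma. Exponential improvement in precision for simulating sparse Hamiltonians. STOC, 2014.

## A. Proof

### A.1. Preliminary

A *shift* of radius $r$ is a diagonal symbol with entries $e^{iq\cdot\theta}$, $q\in B_r$. It is a chain of $2r$ spatial and temporal convolutions, each of radius one and norm one. Constant matrices can be absorbed into adjacent convolutions without increasing the cost.

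For $m\ge1$, let
$$a(\theta)=c_m\prod_{j=1}^3\left(\frac{\sin(m\theta_j/2)}{\sin(\theta_j/2)}\right)^4=\sum_{q\in B_{2m}}a_qe^{iq\cdot\theta},\qquad\Phi=a^2.$$
The constant $c_m$ is chosen so that $\Phi$ has mean one. The $a_q$ are real, and $\sum a_q^2=1$. The standard Jackson kernel estimates on $[-\pi,\pi]^3$ give
$$\int|\theta|^2\Phi\le Cm^{-2},\qquad\int|\theta|^4\Phi\le Cm^{-4}.\tag{A.1}$$
Write $U_n=(a_qe^{iq\cdot\theta}I_n)_{q\in B_{2m}}$. This column is a constant isometry followed by a shift.

The first lemma is the kernel method of [9–11], written as a factorization.

**Lemma 4.** *Let $W$ have radius $k\ge1$, with $n$ input and $n'$ output channels. If $m\ge Ck$, then $W=U_{n'}^*MU_n$ for a constant real matrix $M$ with $\|M\|\le(1+Ck^2/m^2)\|W\|$.*

*Proof.* Since $\Phi$ is even, Taylor's formula, Bernstein's inequality and (A.1) give
$$\|\Phi*H-H\|\le Ck^2m^{-2}\|H\|$$
for every matrix symbol $H$ of degree at most $k$. A Neumann series therefore gives a convolution $H$ of radius $k$ with $\Phi*H=W$ and $\|H\|\le(1+Ck^2/m^2)\|W\|$.

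Put $M_{qq'}=H_{q'-q}$. This matrix is a compression of $H$, so $\|M\|\le\|H\|$. Finally,
$$U_{n'}^*MU_n=\sum_{q,q'}a_qa_{q'}H_{q'-q}e^{i(q'-q)\cdot\theta}=\Phi*H.\qquad\square$$

The rate and the strategy in the next lemma are due to Zhao and Gan. We include a proof of the uniform version that we need.

**Lemma 5** (cf. [12], Section 10.4). *Let $f$ be a scalar trigonometric polynomial on $\mathbb T^3$ of degree at most two, with $0\le f\le1$. For every $m\ge1$, $f+Cm^{-4}$ is a sum of squares of trigonometric polynomials of degree at most $Cm$.*

*Proof.* (1) *Cubic polynomials.* We claim that if $\deg p\le3$ and $p(y)+|y|^4\ge0$ on $\mathbb R^3$, then $p+C|y|^4$ is an SOS.

The SOS cone is closed. It thus suffices to show $\Lambda p\ge-Cb$, where $b=\Lambda|y|^4$, for every functional $\Lambda$ that is nonnegative on squares of quadratics. After perturbing and normalizing, we may assume that $\Lambda$ is positive on nonzero squares and that $\Lambda1=1$.

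Put $\mu=\Lambda y$ and $z=y-\mu$. Rotate so that $\Lambda(z_iz_j)=\kappa_i\delta_{ij}$. Let $T_{ijk}=\Lambda(z_iz_jz_k)$ and $\nu_{ijk}=\min(\kappa_i,\kappa_j,\kappa_k)$. Cauchy–Schwarz gives
$$|\mu|^4\le b,\qquad\kappa_i^2\le b,\qquad\Lambda|z|^4\le16b,\qquad T_{ijk}^2\le16b\,\nu_{ijk}.$$

For each ordered triple $(i,j,k)$ and each $\epsilon\in\{\pm1\}^3$, take an independent centered two-point variable $\xi$ with variance $\nu_{ijk}/1944$ and third moment $\epsilon_1\epsilon_2\epsilon_3T_{ijk}/48$. Then
$$\mathbb E\xi^4=(\mathbb E\xi^2)^2+(\mathbb E\xi^3)^2/\mathbb E\xi^2\le Cb.$$

Sum the $216$ vectors $\xi\,(\epsilon_1e_i+\epsilon_2e_j+\epsilon_3e_k)$. By polarization, the sum has third moment tensor $T$. Each term has covariance at most $\frac{9}{1944}\operatorname{diag}(\kappa)$, so the sum has covariance at most $\operatorname{diag}(\kappa)$. Add $\mu$ and an independent centered Gaussian that supplies the missing covariance.

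The resulting vector $Y$ matches $\Lambda$ through degree three and has $\mathbb E|Y|^4\le Cb$. Hence $\Lambda p=\mathbb Ep(Y)\ge-Cb$.

(2) *Local certificates.* Put $s_i=\sin\theta_i$, $r_i=1-\cos\theta_i$ and $\rho=\sum r_i^2$. Give $s_i$ weight one and $r_i$ weight two. Fix $\phi\in\mathbb T^3$. Using $2r_i=s_i^2+r_i^2$, write $f(\phi+\theta)$ as a cubic $p(s)$ plus monomials in $(s,r)$ of weight at least four. All degrees and coefficients are bounded absolutely.

We have $p(y)+C|y|^4\ge0$ on $\mathbb R^3$. On $[-1,1]^3$, take $\theta_i=\arcsin y_i$ and use $f\ge0$ and $r_i\le y_i^2$. Elsewhere, use the bound on the coefficients. By step (1), $p(s)+C|s|^4$ is an SOS.

Write $g\lesssim h$ if $Ch-g$ is an SOS of bounded degree. The identities
$$1=s_i^2+\cos^2\theta_i,\qquad4=r_i^2+(2-r_i)^2+2s_i^2,\qquad s_i^4=r_i^2(2-r_i)^2$$
give $s_i^2\lesssim1$, $r_i^2\lesssim1$ and $s_i^2s_j^2\lesssim s_i^4+s_j^4\lesssim\rho$. Thus $g^2\lesssim\rho$ for every monomial $g$ of weight at least two and bounded degree.

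A monomial of weight at least four is a product $gh$ of two such monomials, and $\pm gh\lesssim g^2+h^2$. It follows that $f(\phi+\theta)+C\rho(\theta)$ is an SOS of bounded degree.

(3) *Averaging.* Integrate $\big(f(\theta)+C\rho(\theta-\phi)\big)\Phi(\theta-\phi)$ over $\phi$. The result is an SOS of degree at most $Cm$, and it equals $f+C\int\rho\Phi$. By (A.1), the added constant is at most $Cm^{-4}$. $\square$

### A.2. From networks to certificates

The absence of a certificate will give a random video whose energy per pixel is increased by $W$. No factorized network can increase that energy by more than the square of its cost.

Call a random field $X$ on $\{-R,\dots,R\}\times\mathbb Z^2$, with finite second moments, *$R$-stationary* if:

- its law is invariant under spatial translations;
- whenever $A$ and $A+p$ lie in $B_R$, the families $(X(q))_{q\in A}$ and $(X(q+p))_{q\in A}$ have the same law.

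A network of reach $r\le R$ maps an $R$-stationary field to an $(R-r)$-stationary field.

**Lemma 6.** *Let $F$ be a factorized network of reach at most $R$ whose layers all map zero to zero. Every $R$-stationary field $X$ satisfies*
$$\mathbb E|F(X)(0)|^2\le\beta(F)^2\,\mathbb E|X(0)|^2.$$

*Proof.* Suppose first that $F$ is a spatial layer of radius $r$. The frame $X(0,\cdot)$ is stationary on $\mathbb Z^2$. Apply $F$ to the video that equals this frame on $\{0\}\times[-N,N]^2$ and vanishes elsewhere. This gives
$$(2N-2r+1)^2\,\mathbb E|F(X)(0)|^2\le\beta(F)^2(2N+1)^2\,\mathbb E|X(0)|^2.$$
Let $N\to\infty$.

Suppose next that $F$ is a temporal layer of radius $r\ge1$. The first $2r$ and the last $2r$ entries of $(X(t,0))_{|t|\le r}$ have the same law. The conditional law of the last entry given the preceding $2r$ therefore defines a stationary Markov chain of order $2r$. Each of its windows of length $2r+1$ has the law of $(X(t,0))_{|t|\le r}$. Place a long segment of this chain at one pixel and argue as before.

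The general case follows by induction on the network, using Minkowski's inequality for sums. $\square$

*Proof of Theorem 1(i).* We may assume that $\varepsilon=\operatorname{err}(F,W)$ is finite. Far from the support of $x$, $F(x)$ equals the constant video $F(0)$, so $F(0)=0$.

On the zero input, each layer $G$ receives some constant video $\bar x$. Replace $G$ by $x\mapsto G(x+\bar x)-G(\bar x)$. This preserves $F$, its reach and its cost, and every layer now maps zero to zero.

Put $R=2L$, and suppose that $\gamma>0$ and $\gamma^2I-W^*W\notin\mathcal K_R$. It suffices to prove $\gamma\le\beta(F)+3\varepsilon$.

(1) *Separation.* The map $P\mapsto v^*Pv$ is onto the real space of Hermitian-valued trigonometric polynomials of degree at most $2R$. It sends $I/(2R+1)$ to $I$, so $I$ is an interior point of $\mathcal K_R$. Separation gives a linear functional $\Lambda$ with
$$\Lambda\ge0\text{ on }\mathcal K_R,\qquad\Lambda(I)=1,\qquad\Lambda(W^*W)\ge\gamma^2.$$

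The functional $P\mapsto\Lambda(v^*Pv)$ is positive on a space of continuous Hermitian matrix functions that contains the identity. By the Krein extension and Riesz representation theorems, there is a positive semidefinite matrix measure $\mu$ on $\mathbb T^2$ such that
$$\Lambda(v^*Pv)=\int\operatorname{tr}(P\,d\mu)\qquad(\deg P\le2R).$$

(2) *A random video.* Let $Z(u)=(Z(t,u))_{|t|\le R}$ be a centered circular complex Gaussian field with
$$\mathbb EZ(u)Z(u')^*=\int e^{i(u-u')\cdot\omega}d\mu.$$
Put $X=\sqrt2\operatorname{Re}Z$, and extend $\Lambda$ complex-linearly. For every real matrix $A$ and all $p,p'\in B_R$,
$$\mathbb E\,X(p')^\top AX(p)=\operatorname{Re}\Lambda\big(Ae^{i(p-p')\cdot\theta}\big).$$
Since $X$ is Gaussian, it is $R$-stationary. Moreover,
$$\mathbb E|X(0)|^2=1,\qquad\mathbb E|(WX)(0)|^2=\Lambda(W^*W)\ge\gamma^2.$$

(3) *The error.* Apply the definition of $\varepsilon$ to $X\mathbf 1_{B_R}$. At every point of $B_L$, the error has the law of $F(X)(0)-(WX)(0)$. Hence
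$$\mathbb E|F(X)(0)-(WX)(0)|^2\le\varepsilon^2\frac{|B_{2L}|}{|B_L|}\le8\varepsilon^2.$$
Lemma 6 and Minkowski's inequality now give $\gamma\le\beta(F)+\sqrt8\,\varepsilon$. $\square$

### A.3. From certificates to networks

*Proof of Theorem 1(ii).* Rescale so that $\gamma=1$, and write $f=I-W^*W=v^*Pv$. Then $0\preceq f\preceq I$ and $\|W\|\le1$. Replacing $P(\omega)$ by $\frac12\big(P(\omega)+\overline{P(-\omega)}\big)$, we may assume that $P$ has real Fourier coefficients.

(1) *A bounded certificate.* Let $P^{(j)}$ be $P$ with both temporal indices shifted by $j$, padded with zeros. For fixed $\omega$, the sum $\sum_{j\in\mathbb Z}P^{(j)}$ is the convolution on $\mathbb Z$ with symbol $f(\cdot,\omega)$, so it is at most $I$. Define
$$\tilde P=\frac{4R+1}{4R+2}\sum_{|j|\le R}P^{(j)},\qquad w(\tau)=\frac{(e^{it\tau}I_n)_{|t|\le2R}}{\sqrt{4R+1}}.$$
Then
$$0\preceq\tilde P\preceq I,\qquad w^*w=I,\qquad w^*\tilde Pw=f/2.$$

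(2) *Amplification.* By Lemma 4 with $m=O(k)$, we can write $W=\sqrt2\,U_{n'}^*MU_n$ with $\|M\|\le1$. Put
$$E=\big(M,\ (I-MM^\top)^{1/2}\big),\qquad A=U_{n'}^*E.$$
Then $EE^\top=I$ and $AA^*=I$. Define
$$J=\frac1{\sqrt2}\begin{pmatrix}U_n\\0\\w\end{pmatrix},\qquad\bar A=(A,\ 0),\qquad\Theta=\begin{pmatrix}I-2A^*A&0\\0&I-2\tilde P\end{pmatrix},$$
where $A$ acts on the first two blocks of $J$. Direct multiplication gives
$$J^*J=I,\qquad\bar AJ=\tfrac12W,\qquad\bar A\Theta=-\bar A,$$
$$J^*\Theta J=I-\tfrac12W^*W-\tfrac12f=\tfrac12I.$$
Consequently,
$$\bar A\,(2JJ^*-I)\,\Theta\,J=\bar AJ+\bar AJ=W.\tag{A.2}$$

(3) *Factorization.* Write $J=DJ_0$ and $U_{n'}=D'U_0$, where $D,D'$ are shifts of radius $O(R)$ and $J_0,U_0$ are constant isometries. Complete the rows of $E$ to an orthogonal matrix $O$. Then
$$2JJ^*-I=D(2J_0J_0^\top-I)D^*,$$
$$I-2A^*A=O^\top\operatorname{diag}\big(D'(I-2U_0U_0^\top)D'^*,\ I\big)\,O.$$
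Thus (A.2) is a product of a bounded number of shifts and constant contractions, together with $\operatorname{diag}(I,I-2\tilde P(\omega))$. The last factor is a spatial convolution of radius $2R$ and norm at most one. The chain has cost at most one and reach $O(R)$. $\square$

When $P=0$, this spatial factor is the identity, so the chain uses only convolutions of radius one.

### A.4. Obstructions to certificates

Let $q(\tau,\omega)$ be a Hermitian matrix polynomial on $\mathbb R^3$. A *temporal Gram matrix of order $d$* for $q$ is a block matrix polynomial $G(\omega)=(G_{ab}(\omega))_{a,b=0}^d$ such that
$$G(\omega)\succeq0\ \text{ for all }\omega\in\mathbb R^2,\qquad\deg G_{ab}\le2d-a-b,\qquad q=\sum_{a,b}\tau^{a+b}G_{ab}.$$

**Lemma 7.** *Let $f_\lambda$, $0<\lambda\le1$, be Hermitian-valued trigonometric polynomials. Suppose that, for some $\theta^0$ and $K$ and all $\theta\in\mathbb R^3$,*
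$$\|f_\lambda(\theta^0+\theta)\|\le K(\lambda+|\theta|)^{2d},\qquad\lim_{\lambda\to0}\lambda^{-2d}f_\lambda(\theta^0+\lambda\theta)=q(\theta).$$
*If $q$ has no temporal Gram matrix of order $d$, then there is $c_0\in(0,1]$ such that*
$$f_\lambda+c_0\lambda^{2d}I\notin\mathcal K_R\qquad\text{whenever }R\ge1\text{ and }0<\lambda\le c_0/R.$$

*Proof.* Otherwise, for each $j\ge1$ there are $R_j$ and $\lambda_j\le1/(jR_j)$ with a certificate
$$f_{\lambda_j}+\lambda_j^{2d}I/j=v_j^*P_jv_j\in\mathcal K_{R_j}.$$
Write $\theta^0=(\tau^0,\omega^0)$, and put
$$H_j(\tau,\tau',\omega)=\lambda_j^{-2d}\,v_j(\tau^0+\lambda_j\tau)^*P_j(\omega^0+\lambda_j\omega)\,v_j(\tau^0+\lambda_j\tau').$$
For each $\omega$, this is a positive semidefinite kernel in $(\tau,\tau')$. The bound on its diagonal and Cauchy–Schwarz give
$$\|H_j\|\le(K+1)(1+|\tau|+|\omega|)^d(1+|\tau'|+|\omega|)^d.\tag{A.3}$$

The frequencies of $H_j$ lie in $[-2/j,2/j]^4$. Hence $H_j=\psi*H_j$ for a fixed Schwartz function $\psi$ whose Fourier transform equals one on $[-2,2]^4$. By (A.3), the derivatives of $H_j$ are locally bounded, uniformly in $j$. A subsequence therefore converges locally uniformly, and as tempered distributions, to a function $H$.

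The Fourier transform of $H$ is supported at the origin, so $H$ is a polynomial. By (A.3), it has degree at most $d$ in each of $\tau,\tau'$ and total degree at most $2d$. Write
$$H=\sum_{a,b=0}^d\tau^aG_{ab}(\omega)\tau'^b.$$
Positivity of the kernel at $d+1$ distinct points gives $G(\omega)\succeq0$, since the Vandermonde matrix is invertible. Finally, $H(\tau,\tau,\omega)=q$. Thus $G$ is a temporal Gram matrix for $q$, a contradiction. $\square$

**Lemma 8.** *With $\omega=(x,y)$, neither $Q$ nor $q^{(2)}_1$ has a temporal Gram matrix of order one, and $q^{(1)}_1$ has none of order two.*

*Proof.* Suppose that $G$ exists. For the real polynomials $Q$ and $q^{(1)}_1$, we may replace $G$ by its real part.

(1) *The matrix $Q$.* Here $G_{11}=\operatorname{diag}(1,0,1)$ and $G_{00}=Q(0,x,y)$. The block $N=G_{01}$ is affine in $(x,y)$. Its second column vanishes because $(G_{11})_{22}=0$. Comparing coefficients of $\tau$ gives
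$$N_{21}=-x,\qquad N_{13}+N_{31}=-y.$$
Positivity gives $N_{13}^2\le x^2$ and $N_{31}^2\le y^2$. So $N_{13}$ is a multiple of $x$ and $N_{31}$ is a multiple of $y$, which forces $N_{31}=-y$.

At $x=y=1$, take indices $2,3$ of block zero and index $1$ of block one. The resulting principal submatrix is
$$\begin{pmatrix}2&-1&-1\\-1&1&-1\\-1&-1&1\end{pmatrix}.$$
Its entries sum to $-2$, contradicting positivity.

(2) *The matrix $q^{(2)}_1$.* Put $\ell=y+ix/\sqrt2$ and $b=x+iy/\sqrt2$, so that $\zeta=\tau\ell-b$. Since $G_{11}=\operatorname{diag}(1,0)$, the second column of $G_{01}$ vanishes. Comparing coefficients shows that its first column is $(ih,\bar\ell)^\top$ for a real affine function $h$.

The Schur complement has diagonal entries $y^2+1-h^2$ and $x^2/2+1$, and upper-right entry $-b-ih\ell$. Therefore
$$h^2\le y^2+1,\qquad|b+ih\ell|^2\le(y^2+1)(x^2/2+1).$$
The first inequality gives $h=h_1y+h_0$.

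In the second, set $x=0$ and let $y\to\infty$. This gives $h_1=0$ and $h_0\le1-1/\sqrt2$. Then set $y=0$ and let $x\to\infty$. This gives $h_0\ge\sqrt2-1$. The two bounds are incompatible.

(3) *The polynomial $q^{(1)}_1$.* Comparing coefficients gives
$$G_{22}=1,\qquad G_{11}=-2G_{02},\qquad G_{01}=-2xy,\qquad G_{00}=x^2y^2+x^2+y^2.$$
Positivity gives $0\le G_{11}\le2\sqrt{G_{00}}$. In particular, $0\le G_{11}(x,0)\le2|x|$, which forces the polynomial $G_{11}(x,0)$ to vanish. Similarly, $G_{11}(0,y)=0$.

As $\deg G_{11}\le2$, it is a multiple of $xy$. Being nonnegative, it is zero. Positivity then forces $G_{01}=0$, a contradiction. $\square$

### A.5. Optimal rates

*Proof of Theorems 2 and 3.*

(1) *Upper bounds.* Let $W$ have radius one and norm one, and write $W=\sum_{|t|\le1}e^{it\tau}W_t(\omega)$. The column $(W_t)_t$ has norm at most one by Parseval's identity. The row $(e^{it\tau}I)_t$ has norm $\sqrt3$. Their product is $W$, which handles all bounded $L\ge2$.

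For large $L$, apply Lemma 4 with $m=\lfloor L/8\rfloor$. This gives an exact chain of at most $L$ radius-one convolutions with cost at most $1+CL^{-2}$.

Suppose now that $W$ has one input channel. Lemma 5 gives
$$1+Cm^{-4}-W^*W=G^*G$$
for a column $G$ of degree at most $Cm$. The left side is even. Taking the real part of its Gram matrix in the basis $(e^{iq\cdot\theta})$, we may assume that $G$ has real Fourier coefficients.

The stacked convolution $V=\binom WG$ satisfies $V^*V=1+Cm^{-4}$. Apply the construction of Section A.3 to $V$ with $P=0$, and discard the outputs of $G$. This computes $W$ with $O(m)$ radius-one convolutions and cost at most $\sqrt{1+Cm^{-4}}$. Take $m$ to be a small multiple of $L$.

(2) *Lower bounds.* The hypotheses of Lemma 7 hold in the following cases, by Taylor expansion and Lemma 8.

| $f_\lambda$ | $\theta^0$ | $d$ | Limit $q$ |
|---|---|---|---|
| $I-W_\star^*W_\star$ | $0$ | $1$ | $Q/5$ |
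| $\eta f^{(2)}_\lambda$ | $(0,-\pi/2,0)$ | $1$ | $\eta q^{(2)}_1$ |
| $\eta f^{(1)}_\lambda$ | $(0,-\pi/2,0)$ | $2$ | $\eta q^{(1)}_1$ |

In each case, $f_\lambda=I-W^*W$ for the corresponding convolution $W$ from Section 5. Take $R=2L$ and $\lambda=c_0/(2L)$. Since $\mathcal K_R$ is a convex cone containing $I$, Lemma 7 gives
$$\gamma_{2L}(W)^2\ge1+c_0\left(\frac{c_0}{2L}\right)^{2d}.$$
Dividing $W$ by its norm, which is at most one, can only increase $\gamma_{2L}(W)$. After this normalization, (4.1) gives $\Delta_L(W)\ge c_1L^{-2d}$ for an absolute $c_1>0$.

For $n>2$, add unused input channels to $W^{(2)}_\lambda$. Any certificate restricts to the first two channels, so the same lower bound holds. This proves Theorem 2 and the rate in Theorem 3.

Finally, a network of cost at most one and reach at most $L$ has error at least $\Delta_L(W_\star)\ge c_1L^{-2}$ against $W_\star$. Dividing the exact chain from step (1) by its cost gives cost one and error at most $CL^{-2}$. The least reach for error $\varepsilon$ is therefore $\Theta(\varepsilon^{-1/2})$. $\square$
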